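# Existence of reliable stationary points in non-convex scenario optimization: a sample size that depends on the dimension only

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of scenarios that makes the solution of a convex scenario program reliable depends on the problem only through the number $d$ of variables. For non-convex programs, the available guarantees are either computed a posteriori or involve further measures of complexity. This paper studies what the dimension alone can guarantee. We consider locally Lipschitz costs and constraints, and assume that the feasible sub-level sets are bounded and that the constraint can be satisfied strictly with probability arbitrarily close to 1. We prove that $8(d+1)^2m(d+m)/\varepsilon$ scenarios, where $m=\lceil\ln(3/\beta)\rceil$, suffice for the program to have, with confidence $1-\beta$, a stationary (Fritz John) point whose violation probability is at most $\varepsilon$. No Lipschitz constant, VC dimension or count of local minima enters the bound. Two smooth examples with $d=2$ mark the limits of this existence theorem. For any given sample size, all local minimizers can have violation close to 1 with high probability. Moreover, no procedure based on a sample of prescribed size selects a reliable stationary point under every distribution. When the stationary points are finitely many, a validation sample of size logarithmic in their number does select one, with violation at most $4\varepsilon$.**

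Keywords: Scenario approach, non-convex optimization, stationary points, sample complexity, topological methods.

## I. Introduction and goal of the paper

Decisions in control and in operations research must often satisfy a constraint that depends on an uncertain element. The scenario approach enforces the constraint on a sample of observed cases. For convex problems, a sample size proportional to the number of decision variables makes the result reliable for unseen cases too. This paper asks how much of that principle survives without convexity.

Let $(\Delta,\mathcal D,\mathsf P)$ be a probability space and let $\delta^{(1)},\dots,\delta^{(N)}$ be independent draws from it, called *scenarios*. For $d\ge1$, consider the program

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{subject to } g(\theta,\delta^{(i)})\le0 \text{ for all } i=1,\dots,N. \tag{1}$$

The following two assumptions are made throughout. As is customary in this literature, measurability of the events considered is taken for granted.

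*Assumption 1:* The functions $f$ and $g(\cdot,\delta)$, $\delta\in\Delta$, are locally Lipschitz, and $g(\theta,\cdot)$ is measurable for every $\theta$. □

*Assumption 2:* (a) With probability 1, for every $t\in\mathbb R$, the feasible points of (1) with $f(\theta)\le t$ form a bounded set. (b) $\sup_\theta \mathsf P\{\delta: g(\theta,\delta)<0\}=1$. □

*Remark 1:* Both assumptions are qualitative. The Lipschitz constants and the size of the sub-level sets may vary with the scenarios without any bound. Some condition like (b) is needed, since otherwise there may be no reliable decision at all. □

We write $\partial$ for Clarke's generalized gradient in $\theta$. For a locally Lipschitz $\psi$, the set $\partial\psi(\theta)$ is non-empty, compact and convex, and it is upper semicontinuous in $\theta$. Along a smooth curve, $\frac{d}{ds}\psi(\theta(s))\le\max_{\zeta\in\partial\psi(\theta(s))}\zeta^\top\dot\theta(s)$ for almost every $s$, [10, Section 2.1].

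*Definition 1:* A point $\theta$ is *stationary* for (1) if it is feasible and

$$0\in\operatorname{conv}\Big(\partial f(\theta)\ \cup\bigcup_{i:\ g(\theta,\delta^{(i)})=0}\partial g(\theta,\delta^{(i)})\Big).$$

The set of stationary points is denoted by $\mathcal S_N$. □

This is the Fritz John condition, which every local minimizer satisfies, [10, Theorem 6.1.1].

*Example 1 (Smooth programs):* Let $f$ be $C^1$, and let $g(\cdot,\delta)$ be the maximum of finitely many $C^1$ functions, some of which may describe deterministic constraints. Under the Mangasarian–Fromovitz constraint qualification, $\mathcal S_N$ is the set of KKT points. □

*Example 2 (Min-max programs):* For a $C^1$ loss $\ell(\cdot,\delta)$, let $\theta=(x,h)$ and consider

$$\min_{x,h}\ h\quad\text{subject to } \ell(x,\delta^{(i)})\le h \text{ for all } i=1,\dots,N. \tag{2}$$

Assumption 2(b) always holds, and 2(a) holds if $\ell(x,\delta)\to\infty$ as $\|x\|\to\infty$. A point is stationary when $h=\max_i\ell(x,\delta^{(i)})$ and the gradients of the losses that attain the maximum have 0 in their convex hull. □

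*Example 3 (Convex programs):* Assumption 2(b) gives Slater's condition with probability 1. If $f$ and $g(\cdot,\delta)$ are convex, $\mathcal S_N$ is therefore the set of optimal solutions. □

### A. Goal of the paper

*Definition 2:* The *violation probability* of $\theta$ is $\mathsf V(\theta):=\mathsf P\{\delta: g(\theta,\delta)>0\}$. The point $\theta$ is *$\varepsilon$-feasible* if $\mathsf V(\theta)\le\varepsilon$. □

Suppose that $N$ must be chosen from $d$, $\varepsilon$ and a confidence parameter $\beta$, and from nothing else. We ask whether one can ensure, with confidence $1-\beta$, that

1. some stationary point of (1) is $\varepsilon$-feasible;
2. some local minimizer of (1) is $\varepsilon$-feasible;
3. a stationary point selected on the basis of the scenarios is $\varepsilon$-feasible.

For convex programs with a unique solution the three requests coincide. We prove that, under Assumptions 1 and 2, the first can always be met, while the second and the third in general cannot.

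### B. Discussion on existing results

For convex programs with a unique solution $\theta_N^*$, the theory started in [5] led to the tight bound of Campi and Garatti [6],

$$\mathsf P^N\{\mathsf V(\theta^*_N)>\varepsilon\}\le\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}. \tag{3}$$

It rests on the fact that at most $d$ scenarios determine the solution.

Campi, Garatti and Ramponi [7], whose paper is our starting point, observe that a non-convex program may need all of its scenarios to reproduce its solution. They therefore certify the solution a posteriori, through the length of a *support sub-sample*, that is, a sub-sample yielding the same solution. Sharper certificates of this kind are given in [11], [4]. They do not say in advance that any given $N$ is enough, and they become vacuous when all support sub-samples are long.

A priori results for non-convex programs use more than the dimension. Examples are the VC dimension of the constraints in [2], a margin in [15], a finite union of convex programs in [17], and a convex restriction of the feasible set in [12]. We know of no earlier guarantee for general non-convex programs that depends on $d$ alone.

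### C. The approach of this paper

By Carathéodory's theorem, at most $d+1$ scenarios are needed to verify that a point is stationary. This does not make them a support sub-sample. The same $d+1$ scenarios may have arbitrarily many stationary points, and all the other scenarios take part in deciding which of these are feasible. Hence the counting argument of [7] does not apply. Nor can one look for the reliable point among the minimizers, as Section IV shows.

The proof has three parts. First, a homological argument shows that any sufficiently rich family of sub-programs contains one with a reliable stationary point. This part is in the spirit of the topological Hall and colorful Helly theorems, [1], [14], and it uses the usual deformation technique for Lipschitz functions, [9]. Second, an extremal argument extracts a rich family from any family of sub-programs that is closed under removal of scenarios and has non-negligible probability. Pruning steps of a similar kind are used for hypergraph containers, [8]. Third, an encoding argument passes from sub-programs to the whole program. It is reminiscent of Razborov's proof of the switching lemma, see [3].

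### D. Structure of the paper

Section II states the main result and its consequences, and Section III proves it. Sections IV and V give the negative answers to requests 2 and 3. The Appendix compares the new guarantee with those based on support sub-samples.

## II. Generalization result

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Let $\varepsilon,\beta\in(0,1)$ and $m=\lceil\ln(3/\beta)\rceil$. If

$$N\ \ge\ \frac{8(d+1)^2\,m\,(d+m)}{\varepsilon}, \tag{4}$$

then

$$\mathsf P^N\{\text{there is }\theta\in\mathcal S_N\text{ with }\mathsf V(\theta)\le\varepsilon\}\ \ge\ 1-\beta. \tag{5}$$

If moreover $\theta_0$ satisfies $g(\theta_0,\delta)<0$ with probability 1 and $t_0>f(\theta_0)$, then (5) holds with the further requirement $f(\theta)\le t_0$. □

The proof is given in Section III.

However irregular the constraints are, a sample of size (4) is thus unlikely to produce only stationary points that overfit. By the last statement, the reliable point is no more expensive, up to an arbitrarily small tolerance, than any given strictly robust design.

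Two certificates follow at once.

**Corollary 1:** Under the conditions of Theorem 1, each of the following events has probability at most $\beta$:

(i) program (1) has exactly one stationary point, and this point is not $\varepsilon$-feasible;

(ii) the chance-constrained value $\inf\{f(\theta):\mathsf V(\theta)\le\varepsilon\}$ exceeds $\sup_{\theta\in\mathcal S_N}f(\theta)$. □

In (i), uniqueness concerns only the program that has been observed. Nothing is required of its sub-programs, and the Appendix gives a case where (i) applies although the certificate of [7] is vacuous.

When there are several stationary points, a reliable one can be found by validation.

**Corollary 2:** Under the conditions of Theorem 1, suppose that $M:=|\mathcal S_N|$ is finite with probability 1. Draw $N'=\lceil\frac3\varepsilon\ln\frac M\beta\rceil$ new scenarios, and let $\hat\theta$ be a point of $\mathcal S_N$ that violates the fewest of them. Then $\mathsf V(\hat\theta)\le4\varepsilon$ with probability at least $1-2\beta$. □

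*Proof:* Condition on a sample in the event in (5). By Chernoff's bounds, a given $\varepsilon$-feasible point violates at least $2\varepsilon N'$ new scenarios with probability at most $e^{-\varepsilon N'/3}$. A point with $\mathsf V>4\varepsilon$ violates at most $2\varepsilon N'$ of them with probability at most $e^{-\varepsilon N'/2}$. The selection therefore fails with probability at most $Me^{-\varepsilon N'/3}\le\beta$. □

Validation alone could reject every candidate. Theorem 1 ensures that an optimization problem of a priori known size supplies a good one.

*Remark 2:* The dependence of (4) on $\varepsilon$ is the same as in the convex case, with no factor $\ln(1/\varepsilon)$. By Example 3 and the tightness of (3), a sample size of order $(d+\ln(1/\beta))/\varepsilon$ is necessary for small $\varepsilon$ and $\beta$. We do not know whether the higher powers of $d$ and $\ln(1/\beta)$ in (4) are needed. We also make no claim on the computational cost of finding $\mathcal S_N$. □

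## III. Proof of Theorem 1

In Subsections A–C we work with a finite population of locally Lipschitz constraints $g_1,\dots,g_n$, where $n\ge N$, and write $[n]=\{1,\dots,n\}$. We suppose that there are $\theta_0$ and $t_0>f(\theta_0)$ such that $g_j(\theta_0)<0$ for all $j$, and that

$$X_S:=\{\theta:\ f(\theta)\le t_0,\ g_j(\theta)\le0\text{ for all } j\in S\}$$

is compact for every $S\subseteq[n]$ with $|S|=N$.

Let $A(\theta):=\{j: g_j(\theta)>0\}$. We call $\theta$ *stationary for $S$* if it is stationary for the program with the constraints in $S$. Two facts are used repeatedly.

- **(F1)** A point that is stationary for $S$ is stationary for some $B\subseteq S$ with $|B|\le d+1$, by Carathéodory's theorem.
- **(F2)** If $\theta$ is stationary for $B\subseteq S$ and $A(\theta)\cap S=\varnothing$, then $\theta$ is stationary for $S$.

### A. A topological lemma

A *complex* on a finite set $Y$ is a family $L$ of subsets of $Y$, called *faces*, that is closed under taking subsets. A face $F$ *excludes* $j\in Y$ if $F\cup\{j\}\notin L$.

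Let $\Lambda(L)$ be the real exterior algebra on generators $e_j$, $j\in Y$, modulo the monomials $e_F$ with $F\notin L$. It is graded by $|F|$. Left multiplication by $\sum_j e_j$ is a differential $\mathsf c$ on $\Lambda(L)$, and $H^s(\Lambda(L))$ denotes its cohomology in degree $s$.

The first lemma is a known Laplacian estimate, see [16]. We include the short proof.

**Lemma 1:** If every face with $s$ elements excludes at most $q$ elements, and $|Y|>(s+1)q$, then $H^s(\Lambda(L))=0$.

*Proof:* Take the monomials as an orthonormal basis. The cohomology in degree $s$ is isomorphic to the kernel of $\mathsf c^\top\mathsf c+\mathsf c\,\mathsf c^\top$ in that degree. Let $F$ be a face with $s$ elements that excludes $x\le q$ elements. The diagonal entry at $F$ is $(|Y|-s-x)+s=|Y|-x$.

Off the diagonal, only faces of the form $(F\setminus\{i\})\cup\{j\}$ contribute. The term $\mathsf c\,\mathsf c^\top$ gives $\pm1$, and $\mathsf c^\top\mathsf c$ cancels it unless $F$ excludes $j$. The off-diagonal entries of the row thus have absolute sum at most $sx<|Y|-x$. The matrix is strictly diagonally dominant, hence invertible. □

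**Lemma 2:** Let $S,Y\subseteq[n]$ be disjoint, with $|S|=N$. Let $L$ be a non-empty complex on $Y$ in which every face with at most $d$ elements excludes at most $q$ elements. Then there are $F\in L$ and $\theta\in X_S$ such that $\theta$ is stationary for $S\cup F$ and $|A(\theta)\cap Y|\le(d+1)q$.

*Proof:* Let

$$K:=\{\theta\in X_S:\ |A(\theta)\cap Y|\le(d+1)q\}.$$

This set is compact, because a violated constraint is also violated at nearby points. Suppose, for a contradiction, that no point of $K$ is stationary for any $S\cup F$ with $F\in L$. Put $C_j:=\{g_j<0\}$ and $C:=\bigcap_{j\in S}C_j$.

We define a homological substitute for the property of containing a feasible point. We then show that $C\cap\{f<t\}$ keeps this property as $t$ decreases, even after it has become empty.

*Step 1: a chain complex.* For an open set $W\subseteq\mathbb R^d$, let $\mathsf S(W)$ be its real singular chain complex, with boundary $\mathsf b$. On $\mathsf S(W)\otimes\Lambda(L)$, give $\sigma\otimes e_F$ the degree $\dim\sigma-|F|$, and use the differential

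$$\mathsf D(\sigma\otimes e_F)=\mathsf b\sigma\otimes e_F+(-1)^{\dim\sigma}\sigma\otimes\mathsf c\,e_F.$$

The elements $\sigma\otimes e_F$ for which the simplex $\sigma$ lies in $C_j$ for some $j\in F$ span a subcomplex. Let $\mathcal K(W)$ be the quotient by this subcomplex. For open $W'\subseteq W$, let $\mathcal K(W,W'):=\mathcal K(W)/\mathcal K(W')$.

The number $|F|$ defines a finite filtration of $\mathcal K(W,W')$. Up to a shift in degree, its successive quotients are direct sums of the complexes

$$Q_F(W,W'):=\mathsf S(W)\Big/\Big(\mathsf S(W')+\sum_{j\in F}\mathsf S(W\cap C_j)\Big),\qquad F\in L.$$

By the theorem on small simplices, [13, Proposition 2.21],

$$H_i(Q_F(W,W'))\cong H_i\Big(W,\ W'\cup\bigcup_{j\in F}(W\cap C_j)\Big). \tag{6}$$

Open subsets of $\mathbb R^d$ have no homology in degrees $i\ge d$, [13, Proposition 3.29]. By the exact sequence of a pair, (6) vanishes for $i>d$.

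The *mass* of an element of degree 0 is the sum of its coefficients on the terms $\sigma\otimes e_\varnothing$. Boundaries have mass 0. Call $W$ *essential* if $\mathcal K(W)$ contains a cycle of degree 0 and mass 1. The empty set is not essential. The set $C\cap\{f<t_0\}$ is essential, since $\theta_0$ belongs to every $C_j$ and so $\theta_0\otimes e_\varnothing$ is a cycle. By the long exact homology sequence,

$$W\text{ essential and }H_0(\mathcal K(W,W'))=0\quad\Longrightarrow\quad W'\text{ essential}. \tag{7}$$

*Step 2: removing points that violate many constraints.* Let $O$ be open, and suppose that $g_j>0$ on $O$ for all $j$ in a set $A\subseteq Y$ with $|A|>(d+1)q$. We claim that $H_0(\mathcal K(W,W'))=0$ whenever $W'\subseteq W$ are open and $W\setminus W'\subseteq O$.

By excision, replacing $W,W'$ with $W\cap O,W'\cap O$ induces isomorphisms on the groups (6), and hence on the homology of $\mathcal K(W,W')$. So we may assume $W\subseteq O$. Then $W\cap C_j=\varnothing$ for $j\in A$, and $Q_F=Q_{F\setminus A}$.

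Now filter $\mathcal K(W,W')$ by $|F\setminus A|$. For a face $E$ disjoint from $A$, let $L_E:=\{G\subseteq A: G\cup E\in L\}$, which is a complex on $A$. Writing $e_{G\cup E}=\pm e_G\wedge e_E$, one sees that the successive quotients are direct sums of the tensor products $Q_E\otimes\Lambda(L_E)$. By the Künneth formula, the homology of such a product in total degree 0 is

$$\bigoplus_{s\ge0}H_{|E|+s}(Q_E)\otimes H^s(\Lambda(L_E)).$$

If $|E|+s>d$, the first factor is zero. If $|E|+s\le d$, each face of $L_E$ with $s$ elements excludes at most $q$ elements of $A$, and $|A|>(s+1)q$. The second factor is then zero by Lemma 1. This proves the claim.

*Step 3: descent flows near $K$.* Fix $F\in L$ and $\theta\in K$. The point $\theta$ is feasible for $S\cup(F\setminus A(\theta))$, and by our supposition it is not stationary for this set. By separation, there is a vector $w$ such that $\zeta^\top w<-1$ for all $\zeta\in\partial f(\theta)$, and for all $\zeta\in\partial g_j(\theta)$ with $j\in S\cup F$ and $g_j(\theta)=0$.

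Choose a closed ball centered at $\theta$ on which these inequalities persist for the same functions, and on which no $g_j$ with $g_j(\theta)\ne0$ vanishes. Cover $K$ with the interiors of finitely many such balls, with vectors $w_a$. Take smooth functions $\rho_a\ge0$, supported in the respective balls, with $\sum_a\rho_a\ge1$ on a neighborhood of $K$. The field $v_F:=\sum_a\rho_aw_a$ is smooth and compactly supported, and its flow has two properties.

- The cost $f$ never increases, and it decreases at rate at least 1 on a neighborhood of $K$.
- Each $C_j$ with $j\in S\cup F$ is forward invariant. Indeed, a ball that contains a zero of $g_j$ is centered at a zero of $g_j$. Hence $g_j$ is non-increasing along the flow near each of its zeros, and a trajectory starting in $C_j$ cannot reach a first zero.

Choose a smooth, compactly supported $\phi:\mathbb R^d\to[0,1]$ that equals 1 on a neighborhood of $K$, and on whose support all the flows, $F\in L$, decrease $f$ at rate at least 1. Choose $\tau>0$ with $\tau|\nabla\phi^\top v_F|\le1/2$ everywhere, for all $F\in L$. Along each flow, $f+\tau\phi$ never increases, and it decreases at rate at least $1/2$ on the support of $\phi$.

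*Step 4: lowering the cost.* Let $t\le t_0$ and suppose that $W:=C\cap\{f<t\}$ is essential. Put $W':=C\cap\{f+\tau\phi<t\}$.

Both $W$ and $W'$ are forward invariant under the flow of $v_F$, which moreover carries $W$ into $W'$ in time $2\tau$. To see this, note that a trajectory in $W$ is in $W'$ whenever it is outside the support of $\phi$. If instead it stays in the support for time $2\tau$, then $f+\tau\phi$ starts below $t+\tau$ and drops by at least $\tau$.

The prism operator of the flow preserves $\mathsf S(W')$ and each $\mathsf S(W\cap C_j)$, $j\in F$. It therefore gives a chain homotopy from the identity of $Q_F(W,W')$ to zero. This holds for all $F\in L$, so $\mathcal K(W,W')$ is acyclic, and $W'$ is essential by (7).

The points of $W'$ with $f\ge t-\tau$ lie in $X_S\cap\{\phi<1\}$, whose closure is a compact subset of $X_S\setminus K$. Cover this closure with finitely many closed balls, each contained in an open set $O$ as in Step 2. Remove from $W'$, one at a time, the intersections of these balls with $\{f\ge t-\tau\}$. By Step 2 and (7), each removal leaves an essential open set. What remains at the end is $C\cap\{f<t-\tau\}$.

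Since $\tau$ does not depend on $t$, the set $C\cap\{f<t_0-k\tau\}$ is essential for every integer $k\ge0$. But it is empty for large $k$, because $f$ is bounded below on $X_S$. This is the required contradiction. □

### B. Random sub-programs

A pair $(B,A)$ of subsets of $[n]$ is a *witness* if $|B|\le d+1$ and there is a point $\theta$ that is stationary for $B$ and has $f(\theta)\le t_0$ and $A(\theta)=A$. In particular, $A\cap B=\varnothing$. Set

$$p:=\frac{N}{4(d+1)n},\qquad q:=\frac2p\,(m+d\ln2),\qquad a:=(d+1)q.$$

A *$p$-random* subset of a set contains each element independently with probability $p$.

**Lemma 3:** Let $S,Y\subseteq[n]$ be disjoint, with $|S|=N$, and let $R$ be a $p$-random subset of $Y$. With probability at least $1-e^{-m}$, there is a witness such that

$$B\subseteq S\cup R,\qquad A\cap S=\varnothing,\qquad |A\cap Y|\le a. \tag{8}$$

*Proof:* The sets $R\subseteq Y$ for which no witness satisfies (8) form a complex $\Gamma$. Let $\mu_p$ be the law of a $p$-random subset of $Y$, and suppose that $\mu_p(\Gamma)>e^{-m}$. Among all complexes $L\subseteq\Gamma$, the empty family included, choose one that maximizes

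$$\mu_p(L)-e^{-m}\mu_{p/2}(L).$$

The maximum is positive, so $L$ is non-empty.

Let $F\in L$, let $Q$ be the set of elements that $F$ excludes, and let $J:=\{G\in L:G\supseteq F\}$. Since $L\setminus J$ is a complex, maximality gives $\mu_p(J)\ge e^{-m}\mu_{p/2}(J)$. On the other hand,

$$\mu_p(J)=p^{|F|}(1-p)^{|Q|}\nu_p,$$

where $\nu_p$ is the probability that a $p$-random subset of $Y\setminus(F\cup Q)$ forms a face together with $F$. This is a non-empty decreasing event, so $0<\nu_p\le\nu_{p/2}$. Hence

$$e^{-m}\le2^{|F|}\Big(\frac{1-p}{1-p/2}\Big)^{|Q|}\le2^{|F|}e^{-p|Q|/2}.$$

It follows that $|Q|\le q$ whenever $|F|\le d$. Lemma 2 and (F1) now give a face $R\in L$ and a witness satisfying (8). This contradicts $L\subseteq\Gamma$. □

### C. From sub-programs to the whole program

The point supplied by Lemma 3 may violate constraints in $R$. The next lemma removes this defect. Call a set $S$ with $N$ elements *bad* if there is no point that is stationary for $S$ and has $f(\theta)\le t_0$ and $|A(\theta)|\le m(a+d+1)$.

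**Lemma 4:** At most a fraction $\frac52e^{-m}$ of the $N$-element subsets of $[n]$ are bad.

*Proof:* For $Z\subseteq[n]$, the *$Z$-ranking* orders the witn`esses by increasing $|A\setminus Z|$, with ties broken by a fixed order. Given $S$ with $|S|=N$ and $R\subseteq[n]\setminus S$, set $Z_0=\varnothing$ and, for $t=1,\dots,m$, proceed as follows.

1. Call a witness *eligible* if $B\subseteq S\cup(R\setminus Z_{t-1})$ and $A\cap S=\varnothing$. If no eligible witness has $|A\setminus Z_{t-1}|\le a$, halt.
2. Otherwise, let $(B_t,A_t)$ be the first eligible witness in the $Z_{t-1}$-ranking. Set $E_t:=B_t\setminus S$ and $Z_t:=Z_{t-1}\cup A_t\cup E_t$.

A *history of length $t$* for $S$ is a sequence $(E_1,\dots,E_t)$ of non-empty sets that the first $t$ rounds produce for some $R$. These sets are disjoint from one another and from $S$. The *weight* of the history is $p^{|E_1|+\dots+|E_t|}$. Let $w_t(S)$ be the total weight of the histories of length $t$, with $w_0(S)=1$.

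*Decoding a history.* Put $U:=S\cup E_1\cup\dots\cup E_t$. For $s\le t$, put

$$U_s:=U\setminus(E_1\cup\dots\cup E_{s-1})=S\cup E_s\cup\dots\cup E_t.$$

We claim that $(B_s,A_s)$ is the first witness, in the $Z_{s-1}$-ranking, among those with $B\subseteq U_s$ and $A\cap U_s=\varnothing$. It is one of them, because $A_s$ is disjoint from $S$ and from $B_s$, and the later sets $E_r$ avoid $Z_s\supseteq A_s$. Moreover, each of them was eligible in round $s$, because $U_s\subseteq S\cup(R\setminus Z_{s-1})$. This proves the claim.

By induction on $s$, the set $U$ and the sets $E_1,\dots,E_{s-1}$ thus determine $(B_s,A_s)$. In particular, $S$ and the history determine $Z_t$. Since $E_s\subseteq B_s$, a given $U$ arises from at most $\prod_s\binom{d+1}{k_s}$ pairs made of a set $S$ and a history with prescribed sizes $|E_s|=k_s$. With $k=\sum_sk_s$, the number of possible sets $U$ is $\binom n{N+k}\le\binom nN(n/N)^k$. Summing over $k_1,\dots,k_t\ge1$ yields

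$$\binom nN^{-1}\sum_Sw_t(S)\le\Big[\Big(1+\frac{pn}N\Big)^{d+1}-1\Big]^t\le(e^{1/4}-1)^t\le3^{-t}. \tag{9}$$

*Running the procedure on a bad set.* Let $S$ be bad. In every round that is completed,

$$|A_t|\le|Z_t|\le t(a+d+1)\le m(a+d+1).$$

If $B_t$ were contained in $S$, (F2) would contradict the fact that $S$ is bad. So all the sets $E_t$ are non-empty. For every $R$, the procedure therefore either produces a history of length $m$ or halts after a history of length $t<m$.

Let $R$ be a $p$-random subset of $[n]\setminus S$. A given history can occur only if $E_1\cup\dots\cup E_t\subseteq R$, and the probability of this inclusion is its weight. Halting immediately afterwards requires in addition that the event in Lemma 3 fails for $Y=[n]\setminus(S\cup Z_t)$ and the random set $R\cap Y$. The two requirements are independent, since all the sets $E_s$ lie in $Z_t$. A union bound gives

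$$1\le w_m(S)+e^{-m}\sum_{t=0}^{m-1}w_t(S).$$

Sum this inequality over the bad sets and use (9). The fraction of bad sets is at most $3^{-m}+\frac32e^{-m}\le\frac52e^{-m}$. □

### D. Passage to the probability $\mathsf P$

Define

$$\varepsilon':=\frac{ma}{n}=\frac{8(d+1)^2m(m+d\ln2)}{N}.$$

This number does not depend on $n$, and $\varepsilon'<\varepsilon$ by (4).

Suppose first that $g(\theta_0,\delta)<0$ with probability 1, and let $t_0>f(\theta_0)$. Extend the sample to an infinite independent sequence and put $g_j:=g(\cdot,\delta^{(j)})$. With probability 1, the conditions stated at the beginning of this section hold for every $n\ge N$. Let $\mathcal E_n$ be the event that $\{1,\dots,N\}$ is bad in the population $[n]$. By exchangeability and Lemma 4, $\mathcal E_n$ has probability at most $\frac52e^{-m}$.

Let $\mathcal E$ be the event that $\mathsf V>\varepsilon'$ throughout $\Sigma:=\mathcal S_N\cap\{f\le t_0\}$, and condition on a sample in $\mathcal E$. The set $\Sigma$ is closed, since generalized gradients are upper semicontinuous and inactive constraints stay inactive nearby. By Assumption 2(a), it is compact.

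Let $\theta\in\Sigma$. By continuity of $g(\cdot,\delta)$, the sets

$$\{\delta:\ g(\cdot,\delta)>0\text{ on the closed ball of radius }r\text{ around }\theta\}$$

increase to $\{\delta:g(\theta,\delta)>0\}$ as $r\downarrow0$. For some $r>0$, this set therefore has probability greater than $\varepsilon'$. Cover $\Sigma$ with the interiors of finitely many such balls, and apply the strong law of large numbers to $\delta^{(N+1)},\delta^{(N+2)},\dots$ for each ball. Almost surely, for all large $n$, every point of $\Sigma$ violates more than $\varepsilon'n+m(d+1)=m(a+d+1)$ of the first $n$ constraints.

Thus, on $\mathcal E$, the events $\mathcal E_n$ almost surely occur for all large $n$. Fatou's lemma gives

$$\mathsf P^N(\mathcal E)\le\tfrac52e^{-m}\le\beta. \tag{10}$$

This proves the last statement of the theorem.

In the general case, take $\rho>0$ with $\varepsilon'+\rho\le\varepsilon$ and $N\rho\le e^{-m}/2$. By Assumption 2(b), there is $\theta_0$ such that $\Delta_0:=\{\delta:g(\theta_0,\delta)<0\}$ has probability at least $1-\rho$. Bound (10) applies to the conditional probability $\mathsf P(\cdot\,|\Delta_0)$, whose violation function $\mathsf V_0$ satisfies $\mathsf V\le\mathsf V_0+\rho$. All $N$ scenarios lie in $\Delta_0$ except with probability at most $N\rho$. Hence the event in (5) fails with probability at most

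$$N\rho+\tfrac52e^{-m}\le3e^{-m}\le\beta.\qquad\square$$

## IV. Example: a program whose local minimizers all fail to generalize

One might expect Theorem 1 to hold with local minimizers in place of stationary points. This is false already for min-max programs with a scalar design variable, for which $d=2$.

**Theorem 2:** For every $N$ and $\eta\in(0,1)$, there is a program (2) with $x\in\mathbb R$, a finite set $\Delta$, and $C^\infty$ losses tending to $\infty$ as $|x|\to\infty$, for which the following holds with probability at least $1-\eta$. If a stationary point $(x,h)$ has violation less than $1-\eta$, then $x$ is a strict local maximizer of $\max_i\ell(\cdot,\delta^{(i)})$. In particular, all local minimizers have violation at least $1-\eta$. □

*Proof:* Choose integers $c\ge1/\eta$ and $G\ge N^2/\eta$. Let $\Delta$ consist of $n=cG$ equally likely labels, divided into $G$ groups of size $c$.

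*A rearrangement puzzle.* A *state* is an ordering of the labels from bottom to top, together with a sign for each label. The following moves are allowed:

(a) swap two adjacent labels with the same sign;

(b) change any sign from $+$ to $-$;

(c) change a sign from $-$ to $+$ in one of the $G$ lowest positions;

(d) swap a $+$ label with a $-$ label immediately above it, provided that they are in the same group.

We claim that, from any state and for any $r\le n$, the $r$ lowest labels can all be made $+$ by moves within the $r$ lowest positions. For $r\le G$, use (c). For $r>G$, two of these labels, $i$ and $j$, share a group. Using (b) and (a), make all $r$ labels $-$ and bring $i$ to position $r$. By induction, make the $r-1$ lowest labels $+$. Bring $j$ to position $r-1$ by (a), and swap it with $i$ by (d). A second use of the induction hypothesis proves the claim.

Hence a finite sequence of moves leads from a state with all signs $-$ to a state with all signs $+$.

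*From moves to losses.* The ordering will be that of the values of the losses, and the signs will be those of their slopes. At $x=0$, assign distinct values in the initial order. Obtain the values at $x=k$ from those at $x=k-1$ by performing the $k$-th move, as follows.

In a swap whose lower label is $+$, raise the lower value just above the upper one. In a swap of two $-$ labels, drop the upper value just below the lower one. Move every other value by a very small amount in the direction of its sign, so that no further change of order occurs. In a change of sign, move all values by very small amounts in the directions of the new signs.

Interpolate linearly, and continue with slope $-1$ on the far left and $+1$ on the far right. Finally, convolve with a sufficiently narrow even bump function of integral 1. This rounds the corners, where all the graphs are separated, and leaves the rest unchanged.

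The resulting losses are $C^\infty$, and at most two graphs meet at any point. A single loss has critical points only at changes of sign. Move (b) gives a strict local maximum. Move (c) gives a local minimum with at least $n-G$ graphs strictly above it. At these points the graph meets no other graph. Two graphs cross with opposite slopes only in a move (d).

*The sample.* With probability at least $1-\binom N2/G\ge1-\eta$, no two scenarios are in the same group. By Example 2, every stationary point is then a critical point of a single loss, which coincides locally with $\max_i\ell(\cdot,\delta^{(i)})$. If it comes from (c), its violation is at least $1-G/n\ge1-\eta$. If it comes from (b), it is a strict local maximum. □

Theorem 1 applies to this program. When $N$ satisfies (4) with $\varepsilon<1-\eta$, reliable stationary points exist with high probability, but none of them is a minimizer.

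## V. Example: the reliable point cannot be recognized from the scenarios alone

The next result shows that the validation in Corollary 2 cannot be omitted, even when a perfectly reliable global minimizer exists.

**Theorem 3:** For every $N$ and $\eta\in(0,1)$, there are a program (2) with $x\in\mathbb R$, a finite set $\Delta$, and $C^\infty$ losses tending to $\infty$ as $|x|\to\infty$, and a finite family $\mathcal P$ of probabilities on $\Delta$, such that:

(i) under every $\mathsf P\in\mathcal P$, the program has with probability 1 a global minimizer whose violation is zero;

(ii) for every procedure, possibly randomized, that maps the $N$ scenarios to a stationary point, there is $\mathsf P\in\mathcal P$ under which the output has violation at least $1-\eta$ with probability at least $1-\eta$. □

*Proof:* The argument is of the no-free-lunch type. We hide a binary word in the losses.

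*Construction.* Let $I_+=[\frac14,\frac34]$ and $I_-=[-\frac34,-\frac14]$. Choose $C^\infty$ functions $\omega_*,\omega_+,\omega_-$ that equal $x^2$ for $|x|\ge1$, take values in $[0,1]$ on $[-1,1]$, and satisfy these conditions:

- $\omega_*(x)=(x\mp\frac12)^2$ on $I_\pm$, and the critical points of $\omega_*$ are exactly $-\frac12$, $0$, $\frac12$, with $\omega_*(0)\in(\frac1{16},1)$;
- $\omega_\pm\ge\omega_*$, with equality on $I_\pm$, and the only critical point of $\omega_\pm$ is $\pm\frac12$.

Thus $\omega_*$ is a double well, and $\omega_\pm$ covers one well and the central hump with a monotone slope. In particular, $\omega_\pm>\frac1{16}$ on $I_\mp$.

Define losses indexed by words over $\{+,-,*\}$. For the empty word, set $\ell(x)=x^2$. For $\delta=(s,\delta')$, set

$$\ell_\delta(x)=\begin{cases}\frac1{16}\,\ell_{\delta'}\big(4(x\mp\frac12)\big)&\text{if }x\in I_\pm\text{ and }s\in\{\pm,*\},\\ \omega_s(x)&\text{otherwise.}\end{cases}$$

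By induction, each $\ell_\delta$ is $C^\infty$, equals $x^2$ for $|x|\ge1$, and takes values in $[0,1]$ on $[-1,1]$.

Two words of equal length are *compatible* if they never have opposite signs in the same position. Their *join* $\sigma\vee\delta$ has a sign wherever either of them does. For a word $u$ of signs, define $x_u$ by $x_\varnothing=0$ and $x_{(\pm,u')}=\pm\frac12+\frac14x_{u'}$. These points are distinct. For words of length $T$, induction on $T$ gives two facts.

- If $\sigma$ and $\delta$ are compatible, then $\max\{\ell_\sigma,\ell_\delta\}=\ell_{\sigma\vee\delta}$.
- The critical points of $\ell_\sigma$ are the points $x_u$ such that $u$ has length $k\le T$, $u$ agrees with the signs in the first $k$ positions of $\sigma$, and either $k=T$ or $\sigma_{k+1}=*$. For $k=T$, the critical value is 0.

Let $\Delta=\{+,-,*\}^T$. For $b\in\{+,-\}^T$, let $\mathsf P_b$ draw the letters independently, with $\delta_k=*$ with probability $\eta$ and $\delta_k=b_k$ otherwise. The point $(x_b,0)$ proves (i).

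*All other stationary points are unreliable.* Let $\sigma$ be the join of the $N$ scenarios. Every loss that attains the maximum $\ell_\sigma$ at a point is tangent to $\ell_\sigma$ there. Hence the stationary points have the form $(x_u,\ell_\sigma(x_u))$, with $x_u$ a critical point of $\ell_\sigma$.

If a new scenario $\delta$ is satisfied by such a point, then $\ell_{\sigma\vee\delta}$ touches $\ell_\sigma$ from above at $x_u$. So $x_u$ is also a critical point of $\ell_{\sigma\vee\delta}$. For $k<T$, this forces $\delta_{k+1}=*$. For $k=T$ and $u\ne b$, it forces a $*$ in every position where $u$ and $b$ differ. Every stationary point other than $(x_b,0)$ therefore has violation at least $1-\eta$.

*Guessing $b$.* Draw $b$ uniformly at random. Each position of $\sigma$ is $*$ with probability $\eta^N$, independently of the others. Given the scenarios, the letters of $b$ in these positions are independent and uniform. Any procedure thus returns $(x_b,0)$ with probability at most $(1-\eta^N/2)^T$, which is at most $\eta$ for large $T$. The same bound then holds for at least one fixed $b$, and (ii) follows. □

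## Appendix

We give a program for which Corollary 1(i) yields a violation bound of order $1/N$, although every support sub-sample contains almost all the scenarios.

Let $T=\lfloor2^N/N\rfloor$. Let $\psi_1,\dots,\psi_T\ge0$ be smooth bumps with disjoint compact supports away from 0, each so tall that $x^2-\psi_j(x)$ takes negative values. In (2), take

$$\ell(x,\delta)=x^2-\sum_{j=1}^T\delta_j\psi_j(x),\qquad \delta\text{ uniform on }\{0,1\}^T.$$

A scenario with $\delta_j=0$ covers the $j$-th pit. With probability at least $1-T2^{-N}\ge1-1/N$, the sample covers all the pits. The maximum of the losses is then $x^2$, and $(0,0)$ is the only stationary point.

A support sub-sample must also cover all the pits. For large $N$, let $k=\lfloor N-3\log_2N\rfloor$. The probability that some $k$ scenarios cover them all is at most

$$2^N(1-2^{-k})^T\le2^Ne^{-N^2/2}.$$

With probability tending to 1, every support sub-sample thus has length $s>k$. The certificate in [7, equation (7)] equals $1-\big(\beta/(N\binom Ns)\big)^{1/(N-s)}$ for $s<N$, and 1 for $s=N$. It is at least $s/N$, which tends to 1. For the same samples, Corollary 1(i) certifies the level $\varepsilon=72m(m+2)/N$.

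## References

[1] R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 35(2):83–88, 2000.

[2] T. Alamo, R. Tempo, and E.F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54(11):2545–2559, 2009.

[3] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[4] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[5] G.C. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

[6] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

[7] M.C. Campi, S. Garatti, and F.A. Ramponi. A general scenario theory for non-convex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12):4067–4078, 2018.

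[8] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2406.06617, 2024.

[9] K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *Journal of Mathematical Analysis and Applications*, 80(1):102–129, 1981.

[10] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[11] S. Garatti and M.C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 209:557–608, 2025.

[12] S. Grammatico, X. Zhang, K. Margellos, P.J. Goulart, and J. Lygeros. A scenario approach for non-convex control design. *IEEE Transactions on Automatic Control*, 61(2):334–345, 2016.

[13] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[14] G. Kalai and R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 191(2):305–311, 2005.

[15] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

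[16] A. Lew. Spectral gaps, missing faces and minimal degrees. *Journal of Combinatorial Theory, Series A*, 169:105127, 2020.

[17] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60(1):46–58, 2015.
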